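# HOW MANY INDEX SETS DOES A PROJECTED QUASI-NEWTON DIRECTION NEED? A SQUARE-ROOT LAW FOR GAUSSIAN SCALING MATRICES NEAR THE IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected quasi-Newton method of Kim, Sra, and Dhillon [*SIAM J. Sci. Comput.*, 32, 2010, pp. 3548–3563] fixes variables in two rounds, first by the gradient and then by the scaled gradient. The resulting direction can still point out of the box. We ask how many rounds make it feasible. We take a vertex of the box, a gradient whose components have equal size and are all non-binding, and the scaling matrix $I+\epsilon W$, with $W$ a normalized Gaussian symmetric $n\times n$ matrix. For every fixed $\epsilon\in(0,1/2)$, with high probability, $\Omega(\sqrt n/\log n)$ rounds are needed. For sufficiently small fixed $\epsilon$, $O(\sqrt n\log n)$ rounds suffice, and the $r$th index set has $\Theta(n/r^2)$ elements from $r=2$ up to order $\sqrt n/\log n$. On the same instances, $O(\log n)$ products with the scaling matrix identify the active set of the exact constrained step.

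**Key words.** Box-constrained optimization, projected quasi-Newton methods, active sets, average-case analysis, parallel peeling, local time

## 1. Introduction

We are concerned with how variables are fixed in methods for

$$\min_{x\in\mathbb R^n} f(x),\quad\text{s.t.}\quad l\le x\le u. \tag{1.1}$$

A scaled gradient step followed by Euclidean projection need not decrease $f$. Bertsekas [2] restores descent by decoupling the nearly binding variables from the others. Kim, Sra, and Dhillon [9] proceed differently in their projected quasi-Newton (PQN) method. They fix the binding variables and scale the remaining gradient by a principal submatrix of a positive definite matrix $S$. They then fix a *second index set*, the variables that this direction pushes out of the box, and scale again.

In [9, (3.2)] the new direction is taken to be feasible. It need not be, because fixing the second set changes every other component. So there is a third index set, then a fourth, and so on. *How long is this sequence?* One might expect the sets to shrink geometrically when $S$ is well conditioned and has no special structure.

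We show that they do not. Let $x=0$ in the nonnegative orthant, $\nabla f(x)=-\mathbf 1$, and $S=I+\epsilon W$, with $W$ from the Gaussian orthogonal ensemble. Theorem 3.10 gives the following, with high probability.

- For every fixed $\epsilon\in(0,1/2)$, there are $\Omega(\sqrt n/\log n)$ index sets.
- For every sufficiently small fixed $\epsilon$, there are $O(\sqrt n\log n)$. The $r$th has size $\Theta(n/r^2)$, from $r=2$ up to order $\sqrt n/\log n$.

The condition number of $S$ tends to $(1+2\epsilon)/(1-2\epsilon)$, so it can be arbitrarily close to one.

We know of no earlier bound on the number of index sets beyond the trivial linear one. Analyses of two-metric methods such as [2, 6, 13] concern the outer iteration. The closest results that we know concern *parallel peeling*, which repeatedly deletes all low-degree vertices of a sparse random hypergraph. Away from a critical density it takes $O(\log n)$ rounds [1, 8]. Gao and Molloy [7] obtain polynomially many rounds when the density is tuned polynomially close to the critical value. Our process is peeling on a complete graph with signed weights, and it is polynomially slow without tuning.

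Behavior of this kind is known in physics as marginal stability [11]. The picture of local fields diffusing toward a boundary comes from that literature; see [5]. For local dynamics in the Sherrington–Kirkpatrick model, [4] treats a bounded number of sweeps and [10] estimates running-time exponents numerically. For our process the diffusion picture is exact, and we can follow it to termination.

Section 2 defines the index sets and the model. In §3 we count the rounds. Section 4 compares the count with that of an exact method for nonnegative least squares, and §5 lists open questions.

## 2. Index Sets and Model

### 2.1. Continuing the fixing rule

Assume $l<u$. Fix a feasible $x$, its gradient $g$, and a symmetric matrix $S$. The binding set is

$$I_1=\{i\mid x_i=l_i,\ g_i>0,\ \text{ or }\ x_i=u_i,\ g_i<0\}.$$

Given $I_1,\dots,I_r$, let $F_r$ be the complement of their union. Let $d^r$ equal $-S_{F_rF_r}g_{F_r}$ on $F_r$ and zero elsewhere, and put

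$$I_{r+1}=\{i\in F_r\mid x_i=l_i,\ d_i^r<0,\ \text{ or }\ x_i=u_i,\ d_i^r>0\}.$$

The sets $I_1,I_2$ are those of [9], and PQN searches along the projection of $x+\alpha d^2$.

**DEFINITION 2.1 (Depth).** *The depth $R$ is the least $r\ge1$ with $I_{r+1}=\emptyset$. Equivalently, $d^R$ is the first feasible direction in the sequence.*

For example, take $x=0$ in $\mathbb R^3_+$, $g=-\mathbf 1$, and the positive definite matrix

$$S=\begin{bmatrix}2&2&-5\\2&3&-4\\-5&-4&14\end{bmatrix}.$$

Then $d^1=(-1,1,5)$, $d^2=(0,-1,10)$, and $d^3=(0,0,14)$, so $R=3$.

Further rounds never lose descent. Write $E_r=-g^Td^r$.

**LEMMA 2.2 (Slope).** *If $S$ is positive definite and $J=I_{r+1}$, then*

$$E_{r+1}-E_r=2g_J^Td^r_J+g_J^TS_{JJ}g_J\ge0 .$$

*Hence $d^R$ is a feasible descent direction whenever $x$ is not stationary.*

*Proof.* Expanding the quadratic form gives the identity. An index $i\in J$ is not binding and $d_i^r$ points outward, so $g_id_i^r\ge0$. At a nonstationary point $g_{F_1}\ne0$, so $E_1>0$. □

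### 2.2. The random model

**ASSUMPTION 1.** *The feasible set is $\mathbb R^n_+$, $x=0$, $g=-\mathbf 1$, and $S=I+\epsilon W$ for a fixed $\epsilon\in(0,1/2)$. The matrix $W$ is symmetric, with independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$.*

Here $I_1=\emptyset$. By sign changes, the model covers any vertex of a box at which $-g$ is the inward $\pm1$ vector.

Let $\Phi$ be the standard normal distribution function, and set

$$\theta=1/\epsilon,\qquad \rho=\Phi(-\theta),\qquad \delta=\log n/\sqrt n .$$

The constants $c,C>0$, and those in $O(\cdot)$ within §3, are absolute. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $\epsilon$. We take $n$ large in terms of $\epsilon$, and "w.h.p." means with probability tending to one.

We use $\|W\|\to2$ in probability and two standard estimates. Each fails with probability at most $n^{-20}$.

- *Chernoff's bound.* A sum of independent indicators with mean $\lambda$ lies within $C(\sqrt{\lambda\log n}+\log n)$ of $\lambda$.
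- *The martingale bound* [12, Ch. IV]. For deterministic $v$, a continuous martingale started at zero stays within $C\sqrt{v\log n}$ of zero while its quadratic variation is at most $v$.

## 3. Number of Rounds

Assumption 1 is in force throughout. The idea is to use the number of fixed variables as a clock, in which the components of the direction diffuse. The length of a round is comparable to the square of their density at zero. We show that this density is at most proportional to the time remaining, and for small $\epsilon$ also at least proportional to it.

### 3.1. A particle system

Put $N_r=|F_r|$, $k_r=|I_{r+1}|$, and

$$t_r=\frac n{N_r}-1,\qquad \Delta_r=t_{r+1}-t_r=\frac{nk_r}{N_rN_{r+1}},\qquad \sigma_r=\sqrt{\Delta_r},\qquad t_*=t_R .$$

Thus $t_1=0$ and $k_R=\Delta_R=0$. For $i\in F_r$ define

$$Y_i(t_r)=\theta(1+t_r)d_i^r .$$

We regard $Y_i$ as a particle, killed at the first $t_r$ at which it is negative. *Round $r$* is the interval $(t_r,t_{r+1}]$, during which the particles of $F_{r+1}$ are alive. For $r<R$, let $o_r$ be the mean of $|Y_i(t_r)|$ over $I_{r+1}$.

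W.h.p. $S$ is positive definite, $\|S\|\le1+2\epsilon+o(1)<2$, and $E_1=(1+o(1))n$. Lemma 2.2 gives $E_1\le E_r\le\|S\|N_r$, and therefore

$$N_r\ge\frac n2,\quad t_*\le1,\quad \frac{k_r}n\le\Delta_r\le\frac{4k_r}n,\quad 0<\frac{E_r}{N_r}\le2,\quad 0\le E_{r+1}-E_r\le k_r(2+o_r). \tag{3.1}$$

We may thus stop the process if fewer than $n/2$ particles would remain.

The next lemma combines Gaussian conditioning, as used in [3], with Doob's time change for the Brownian bridge.

**LEMMA 3.1 (Brownian representation).** *The process can be realized so that $Y(0)\sim N(\theta\mathbf 1,I+\mathbf 1\mathbf 1^T/n)$ and, during round $r$,*

$$dY_i=\mu_r\,dt+dB_i-\gamma_r\,d\bar B,\qquad \mu_r=\theta+\theta\frac{E_r}{N_r}+\frac{o_r}{1+t_r}. \tag{3.2}$$

*The $B_i$ are independent standard Brownian motions, independent of $Y(0)$. Here $d\bar B$ is the average of $dB_i$ over $F_{r+1}$, and $\gamma_r=1-\sqrt{2k_r/N_r}$.*

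*Proof.* The initial law follows from $Y(0)=\theta\mathbf 1+W\mathbf 1$.

Write $F,F',J,N,N',k$ for $F_r,F_{r+1},I_{r+1},N_r,N_{r+1},k_r$. For fixed values of the sets, the history through $d^r$ depends only on $X=W_{FF}\mathbf 1$ and on entries outside the block $W_{FF}$. Let $\Pi$ project $\mathbb R^F$ orthogonally to $\mathbf 1$. By orthogonal invariance, $\Pi W_{FF}\Pi$ is independent of these data.

With $a=\Pi\mathbf 1_{F'}$, and with bars denoting averages,

$$W_{FF}\mathbf 1_{F'}=\frac{N'}NX+\frac kN(\bar X_F-\bar X_J)\mathbf 1+\Pi W_{FF}\Pi a .$$

The last term is centered Gaussian with covariance $(\|a\|^2\Pi+aa^T)/n$. Also $\|a\|^2=N'k/N$, and $a_i=k/N$ on $F'$.

Since $Y_i(t_r)=(n/N)(\theta+X_i)$, the increments on $F'$ have common mean $\Delta_r(\theta+\bar X_F-\bar X_J)=\Delta_r\mu_r$. Their covariance is

$$\Delta_r\Big(I-\Big(1-\frac{2k}N\Big)\frac{\mathbf 1\mathbf 1^T}{N'}\Big).$$

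This is the law given by (3.2). □

The covariance rate in (3.2) is at most $I$, and its diagonal entries are $1-O(1/n)$. The *common noise* $\int\gamma\,d\bar B$ has quadratic variation rate at most $2/n$. So w.h.p. it oscillates by at most $n^{-1/3}\sqrt s$ on every interval of length $s\ge n^{-2}$.

**LEMMA 3.2 (Total time).** *W.h.p. $\rho\le t_2\le t_*\le C\rho$, and hence $\theta^2t_*\le C$. Moreover $o_1\le1$, and at least $\sqrt\rho\,k_1$ particles start in $[0,\sigma_1]$.*

*Proof.* The law of large numbers gives $k_1/n\to\rho$, $t_2\to\rho/(1-\rho)$, and $o_1\le1/\theta+o(1)$. The $N(\theta,1)$ density is at least $2\rho$ on $[0,1]$, which gives the last claim.

The drift is positive. So a particle killed by time $T\le1$ has $\min_{t\le T}(Y_i(0)+B_i(t))\le n^{-1/3}$. If $t_*\le T$ w.h.p., the reflection principle and the law of large numbers give

$$t_*\le4\Phi\big(-\theta/\sqrt{1+T}\big)+o(1).$$

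Apply this first with $T=1$ and then with $T=\min\{1,5\Phi(-\theta/\sqrt2)\}$. The second value satisfies $\theta^2T\le C$, so the resulting bound is at most $C\rho$. □

### 3.2. Estimates for single rounds

Let $L_i$ be the local time of $Y_i$ at zero while it is alive. By Tanaka's formula [12, Ch. VI],

$$dY_i^-=-1_{\{Y_i\le0\}}\,dY_i+\tfrac12dL_i. \tag{3.3}$$

Define the measure $\Lambda=\frac1{2n}\sum_i dL_i$ on the time axis. Call round $r$ *long* if $k_r\ge\log^2n$, and *short* otherwise. A short round has $\Delta_r\le4\delta^2$.

**LEMMA 3.3 (One round).** *There is $q=c\sqrt\rho<1$ such that w.h.p. the following hold for all $r<R$.*

(a) *If round $r$ is long, then $k_{r+1}\ge qk_r$ and $\Lambda((t_r,t_{r+1}])\ge q\sigma_r^3$.*

(b) *We have $\mu_r\le C\theta$. If $r\ge2$, then $o_r\le C\sigma_{r-1}+n^{-2/5}$.*

(c) *At most $C(k_{r+1}+\log n)$ living particles reach zero in round $r$, and*

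$$\Lambda((t_r,t_{r+1}])\le C\sigma_r(k_{r+1}+\log n)/n .$$

*Proof.* Condition on the past at $t_r$. For $i\in F_{r+1}$ put

$$a_i=\frac{Y_i(t_r)+\mu_r\Delta_r}{\sigma_r}\ge0,\qquad \lambda(z)=\sum_i\Phi(z-a_i).$$

Then $Y_i(t_{r+1})/\sigma_r$ is within $n^{-1/3}$ of $a_i+\xi_i$, where the $\xi_i$ are independent standard normals. A shift by $n^{-1/3}$ changes $\Phi(z)$ by at most $o(1)\Phi(z)+n^{-2}$, uniformly in $z$. For fixed $z$, Chernoff's bound therefore gives

$$\#\{i\in F_{r+1}: Y_i(t_{r+1})\le z\sigma_r\}=(1+o(1))\lambda(z)+O\big(\sqrt{\lambda(z)\log n}+\log n\big). \tag{3.4}$$

In particular $\lambda(0)\le C(k_{r+1}+\log n)$. For $a\ge-1$ we have $\mathbb E\exp((a+\xi)^-)\le1+C\Phi(-a)$. Markov's inequality for the exponential then yields

$$\sum_{i\in F_{r+1}}Y_i(t_{r+1})^-\le C\sigma_r(k_{r+1}+\log n). \tag{3.5}$$

A union bound makes these estimates, and those below, hold in all rounds.

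(a) We use induction on $r$. Let round $r$ be long. Then $o_r\le C$, by (3.5) or Lemma 3.2, so $\mu_r\sigma_r\le C$. Let $U$ be the set of survivors in $[0,\sigma_r]$ at time $t_r$. For $r=1$ we know $|U|\ge\sqrt\rho\,k_1$.

For $r\ge2$ we have $k_r\ge qk_{r-1}$, either by induction or because round $r-1$ is short. Thus $\sigma_r\ge\sqrt q\,\sigma_{r-1}$. Log-concavity of $\Phi$ gives $\lambda(z)\ge2\Phi(z)\lambda(0)$ for $z\ge0$. Applying (3.4) to round $r-1$, with $z=0$ and $z=\sqrt q$, gives $|U|\ge\sqrt q\,k_r/3$.

By Chernoff's bound, at least $c|U|$ particles of $U$ end round $r$ below $-\sigma_r$. Hence $k_{r+1}\ge c|U|$. Summing (3.3) over $U$ and dropping the nonnegative drift term gives

$$n\Lambda((t_r,t_{r+1}])\ge c\sigma_r|U|-C\sigma_r\sqrt{|U|\log n}\ge\tfrac c2\sigma_r|U| .$$

Both claims follow when $q$ is a small enough absolute multiple of $\sqrt\rho$.

(b) For long rounds use (3.5). If round $r$ is short, then (a) gives $k_{r-1}\le q^{-1}\log^2n$, so $o_r\le C\sigma_{r-1}\log n\le n^{-2/5}$. The bound on $\mu_r$ follows from (3.1).

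(c) Now $\mu_r\sigma_r\le C$ in every round. Remove the common noise. A particle that reaches $n^{-1/3}\sigma_r$ then ends the round below that level with probability at least $c$. By Chernoff's bound, at most $C(\lambda(0)+\log n)$ of the original particles reach zero.

Sum (3.3) over all living particles. The drift term is at most $C\sigma_r(\lambda(0)+\log n)$, and the martingale has quadratic variation at most $C\Delta_r(\lambda(0)+\log n)$. Together with (3.5), this proves (c). □

Part (a) implies

$$\Delta_r\le q^{-1}\Delta_{r+1}+4\delta^2. \tag{3.6}$$

For a function $\phi$, write $\langle\phi\rangle_t=\frac1n\sum\phi(Y_i(t))$, summed over the living particles with $Y_i(t)>0$. Define the *missing mass*

$$m(t)=\frac1{1+t}-\langle1\rangle_t .$$

In round $r$ exactly $n/(1+t_{r+1})$ particles are alive. So (c) gives

$$0\le m(t)\le C(\Delta_r+\Delta_{r+1}+\delta^2)\quad\text{in round } r. \tag{3.7}$$

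The sign in (3.7) will be important. We let $m$ and $\Lambda$ vanish outside $(0,t_*]$.

A *window* is an interval $Q=[t_r-s,t_r]$ with $2\le r\le R$ and $s\ge\max\{\Delta_r,\delta^2\}$. Apply (3.6) to the earliest round meeting $Q$. It shows that all rounds meeting $Q$ lie in $[t_r-Ks,t_r]$, for a constant $K=K(\epsilon)\ge1$. Since $\sigma_j\log n/n\le\delta\Delta_j$, part (c) and (3.7) give

$$\sup_Qm\lesssim s,\qquad \Lambda(Q)\lesssim s^{3/2}. \tag{3.8}$$

Next, $\int_Qm\lesssim\sum_j\Delta_j^2+\delta^2s$, where $j$ ranges over round $r$ and the rounds meeting $Q$. Let $\bar\sigma$ be the largest $\sigma_j$ among the long ones, or zero if there are none. By (a),

$$\int_Qm\,dt\lesssim\bar\sigma\,\Lambda([t_r-Ks,t_{r+1}])+\delta^2s. \tag{3.9}$$

We also need the drift to settle. Let $\mu$ be a multiple of $1/n$ nearest to $\theta+\theta E_R/N_R$, and write $\mu(t)=\mu_r$ in round $r$. With $w=t_*-t$,

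$$|\mu(t)-\mu|\le C\min\{1,\rho^{-3/4}\sqrt w\}+n^{-1/3}. \tag{3.10}$$

Indeed, (3.1) and $\theta^2t_*\le C$ bound the left side by $C\sqrt{t_*-t_r}+o_r+1/n\le C$. For $r\ge2$, use (b), the inequality $\Delta_{r+1}\le w$, and (3.6) twice. For $r=1$, use $w\ge\Delta_2\ge c\rho^{3/2}$.

Finally we count particles near zero. Put $G(y,s)=\exp(-3y^2/(5s))$.

**LEMMA 3.4 (Particles near the boundary).** *W.h.p., for all $r\le R$ and $0\le t\le t_r-n^{-2}$,*

$$\langle G(\cdot,t_r-t)\rangle_t\le C(t_{r+1}-t+\delta^2).$$

*Proof.* Fix $t\in n^{-6}\mathbb Z$ and one of the possible values $T=n/N-1$ of $t_r$. Put $s=T-t$. For the particles alive at $t$, consider the events

$$Y_i(t)+B_i(T)-B_i(t)\le-C\sqrt s .$$

Given the past at $t$, they are independent, with probabilities $\Phi(-Y_i(t)/\sqrt s-C)$.

Suppose $T=t_r$. The drift and common noise contribute less than $C\sqrt s$, so each event forces its particle to be killed in $[t,t_r]$. At most $n(t_{r+1}-t)$ particles are killed there. By Chernoff's bound, the probabilities sum to at most $Cn(t_{r+1}-t+\delta^2)$. Take a union bound over $t$ and $T$.

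For general $t$, pass to the preceding grid point. This loses no living particles, and w.h.p. it moves each by at most $n^{-2}\le\sqrt s$. Conclude with $\Phi(-z-C-1)\ge c\exp(-3z^2/5)$ for $z\ge0$. □

### 3.3. Comparing two windows

For $y,s>0$ let

$$h(y,s)=\frac y{\sqrt{2\pi s^3}}\exp\Big(-\frac{(y+\mu s)^2}{2s}\Big),\qquad P(y,s)=\int_0^sh(y,s')\,ds' .$$

Thus $P$ is the probability that Brownian motion with drift $\mu$, started at $y$, hits zero by time $s$. Both functions solve $\partial_s=\frac12\partial_y^2+\mu\partial_y$. Put

$$\nu(s)=\tfrac12h_y(0,s)=\frac{\exp(-\mu^2s/2)}{2\sqrt{2\pi s^3}},\qquad \bar\nu(s)=\int_0^\infty h(y,s)\,dy .$$

Then $\bar\nu'=-\nu$. We set all four functions to zero for $s\le0$.

For $0<s\le t_*$ we have $\mu^2s\le C$, and direct calculation gives

$$h+\sqrt s\,|h_y|+s|h_s|\le Cs^{-1}G^{4/5},\qquad P\le G^{4/5},\qquad |P_y|\le Cs^{-1/2}. \tag{3.11}$$

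On this range, $\bar\nu$, $\nu$, and $-\nu'$ lie within absolute factors of $s^{-1/2}$, $s^{-3/2}$, and $s^{-5/2}$ respectively.

Write $\operatorname{avg}_Q$ for the average over $Q$. To a window $Q=[a,b]$ of length $s$ attach the kernel

$$\kappa_Q(t)=\frac{\bar\nu(a-t)-\bar\nu(b-t)}s .$$

It vanishes after $Q$, and

$$\kappa_Q(t)=\operatorname{avg}_{T\in Q}\nu(T-t)\ \text{ for }t<a,\qquad \kappa_Q\le0\ \text{ on }Q,\qquad \int_Q|\kappa_Q|\le Cs^{-1/2}. \tag{3.12}$$

Let $\Phi_n$ be the empirical distribution function of $Y(0)$, and define

$$H(T)=\int_0^\infty h(y,T)\Phi_n(y)\,dy-\int_0^T\frac{\bar\nu(s)}{(1+T-s)^2}\,ds .$$

W.h.p. $\Phi_n(y)=\Phi(y-\theta)+o(1)$ uniformly in $y$. For $y\ge0$, log-concavity gives $\Phi(y-\theta)=\rho+O(\rho\theta y\exp(2\theta y))$. Differentiating $H$ and using (3.11), we obtain

$$H'(T)=-\bar\nu(T)-\rho\nu(T)+O(\theta),\qquad \rho/2\le T\le t_* . \tag{3.13}$$

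In particular $|H'|\lesssim1$ on this interval.

**LEMMA 3.5 (Comparison).** *W.h.p. the following holds for all $V$ and all windows $Q,Q'\subset[\rho/2,t_*]\cap[t_*-V,t_*]$:*

$$\frac{\Lambda(Q)}{|Q|}-\frac{\Lambda(Q')}{|Q'|}=\operatorname{avg}_QH-\operatorname{avg}_{Q'}H+\int(\kappa_Q-\kappa_{Q'})\,m\,dt+O(\rho^{-3/10}V+\delta).$$

*Proof.* For the moment treat $\mu$ and $Q=[a,b]$ as deterministic. Let $\psi(y,s)=\int_0^{y^+}P(z,s)\,dz$. For $y>0$, the expression $(-\partial_s+\frac12\partial_y^2+\mu\partial_y)\psi$ has zero $y$-derivative. Letting $y\to\infty$ shows that it equals $-\bar\nu(s)$.

Now put $s=|Q|$ and

$$\psi_Q(y,t)=\frac{\psi(y,b-t)-\psi(y,a-t)}s,\qquad p_Q=\partial_y\psi_Q=\operatorname{avg}_{T\in Q}h(y,T-t)\quad(y>0).$$

The function $\psi_Q$ vanishes for $y\le0$, so killing does not change $\langle\psi_Q\rangle_t$. Its slope at $0+$ is $1_Q(t)/s$, and it vanishes at $t=b$. The Itô–Tanaka formula gives

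$$-\langle\psi_Q\rangle_0=\frac{\Lambda(Q)}s+\int_0^b\kappa_Q\Big(\frac1{1+t}-m\Big)dt+\int_0^b(\mu(t)-\mu)\langle p_Q\rangle_t\,dt+\mathcal M+\mathcal E .$$

Here $\mathcal M$ is a martingale term, and $\mathcal E$ accounts for the variance rates being $1-O(1/n)$. By (3.11),

$$|\mathcal E|\le\frac Cn\int_0^b\sup_{y>0}|\partial_yp_Q|\,dt\le\frac C{n\sqrt s}\le C\delta,\qquad 0\le p_Q(y,t)\le\frac{C\,G(y,b-t)^{4/5}}{b-t+s}.$$

To check these, use the bounds on $P$ when $b-t\le2s$ and those on $h$ otherwise.

On the event that $Q$ is a window, Lemma 3.4 and Jensen's inequality give

$$\langle p_Q^2\rangle_t\le\frac C{b-t+s},\qquad \langle p_Q\rangle_t\le\frac C{(b-t+s)^{1/5}} \tag{3.14}$$

for $t\le b-n^{-2}$. On the remaining interval we use $p_Q\le1/s\le n$. So $\mathcal M$ has quadratic variation at most $\frac1n\int\langle p_Q^2\rangle_t\,dt\le C\log n/n$, and $\mathcal M=O(\delta)$.

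Since $H$ is the derivative of $T\mapsto\int_0^T\bar\nu(T-t)(1+t)^{-1}dt-\langle\psi(\cdot,T)\rangle_0$, we arrive at

$$\frac{\Lambda(Q)}s=\operatorname{avg}_QH+\int\kappa_Q\,m\,dt-\int(\mu(t)-\mu)\langle p_Q\rangle_t\,dt+O(\delta). \tag{3.15}$$

Take a union bound over the possible values of $\mu$ and $b$, and over $s\in n^{-6}\mathbb Z\cap(0,1]$. Then (3.15) holds for the actual, random $\mu$. By (3.3), w.h.p. every interval of length $n^{-6}$ has $\Lambda$-measure at most $n^{-2}$. Rounding $s$ up to the grid therefore changes each term by $O(1/n)$, and (3.15) holds for all the windows in question.

Subtract (3.15) for $Q'$ from (3.15) for $Q$. It remains to bound the drift terms. Put $w=t_*-t$. For $w\ge2V$, (3.11) gives $|p_Q-p_{Q'}|\le CVw^{-2}G(\cdot,w)^{4/5}$. By Lemma 3.4 with $r=R$,

$$\langle|p_Q-p_{Q'}|\rangle_t\le CVw^{-6/5}.$$

Over $w\le2V$, the integral of $\langle p_Q+p_{Q'}\rangle_t$ is at most $CV^{4/5}$, by (3.14). Using (3.10), the total is at most $C\rho^{-3/10}V+Cn^{-1/3}V^{4/5}$. The last term is $o(V)$ because $V\ge1/n$. □

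**COROLLARY 3.6 (Upper estimate).** *W.h.p., for every window $[t_r-s,t_r]$, with $V=t_*-t_r+s$,*

$$\frac{\Lambda([t_r-s,t_r])}s\lesssim\delta+V+\int_s^\infty\frac{V\,m(t_r-w)}{w^{3/2}(w+V)}\,dw. \tag{3.16}$$

*Proof.* If $s>\rho/4$, this follows from $\Lambda([0,t_*])\lesssim1$. Otherwise apply Lemma 3.5 to $Q=[t_r-s',t_r]$ and $Q'=[t_*-\delta^2,t_*]$, and average over $s'\in[s,2s]$.

By (3.8) and (3.12), both $\Lambda(Q')/|Q'|$ and $\int_{Q'}|\kappa_{Q'}|m$ are $\lesssim\delta$. Outside $Q'$ we have $\kappa_{Q'}m\ge0$. Put $w=t_r-t$ and consider three ranges.

- For $w<s$, we have $\kappa_Q\le0$.
- For $s\le w\le4V$, the average of $\kappa_Q^+$ over $s'$ is at most $Cw^{-3/2}$.
- For $w>4V$, we have $|\kappa_Q-\kappa_{Q'}|\le CVw^{-5/2}$.

These bounds and $|H'|\lesssim1$ give (3.16). □

### 3.4. The length of a round

Inequalities (3.9) and (3.16) bound the missing mass and the local time in terms of each other. The next lemma supplies the smallness needed to iterate them.

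**LEMMA 3.7 (Summability).** *For each fixed $v>0$, w.h.p.*

$$\int_{t\le t_*-v}(t_*-t)^{-3/2}\,\Lambda(dt)\le C,$$

*where $C$ does not depend on $v$.*

*Proof.* Assume $v<t_*$. Choose a multiple $T$ of $1/n$ in $[t_*-v/2,\,t_*-v/3]$. Apply the Itô–Tanaka formula to $\langle h(\cdot,T-t)\rangle_t$ on $[0,t_*-v]$. The local-time term is $2\int\nu(T-t)\,\Lambda(dt)$, which is at least $c$ times the stated integral.

The initial value is nonnegative. The final value is at most $Cv^{-1}\langle G(\cdot,v)\rangle_{t_*-v}\le C$. By (3.10), (3.11), and Lemma 3.4, the drift term is at most $C\int_v^1w^{-3/2+4/5}\,dw\le C$ in absolute value.

For fixed $v$ the derivatives of $h$ are bounded. So the martingale and variance corrections are $o(1)$, simultaneously for all possible $T$ and $\mu$. □

For $V>0$ define

$$L(V)=\Lambda([t_*-V,t_*]),\qquad M(V)=\int_0^Vm(t_*-w)\,dw,\qquad A(V)=1+\int_V^\infty\frac{m(t_*-w)}{w^{5/2}}\,dw .$$

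**LEMMA 3.8 (Averaged bound).** *W.h.p. $A(\delta)\lesssim1$, and $L(V)\lesssim V^2$ for all $V\ge\delta$.*

*Proof.* Let $V\ge\delta$ and take $r=R$ in (3.16) and (3.9). Lemma 3.3(a) gives $\bar\sigma^3\lesssim L(KV)$, so

$$L(V)\lesssim V^2A(V),\qquad M(V)\lesssim L(KV)^{4/3}+\delta^2V. \tag{3.17}$$

Put $\eta(V)=\sqrt V A(V)$. The function $A$ is nonincreasing, and $A(V/2)-A(V)\le(V/2)^{-5/2}M(V)$. Hence there is $K_1=K_1(\epsilon)\ge1$ with

$$A(V/2)\le A(V)\big(1+K_1\eta(V)^{1/3}\big),\qquad\delta\le V\le1. \tag{3.18}$$

We next find a scale at which $\eta$ is small. Fix $v\in(0,1)$. The implied constants in this paragraph do not depend on $v$. By (3.8) we have $L(w)\lesssim w^{3/2}$, so Lemma 3.7 and Fubini's theorem give

$$\int_v^\infty L(w)w^{-5/2}\,dw\lesssim1 .$$

By (3.17), $M(w)\lesssim\sqrt w\,L(Kw)+\delta^2w$. Also $A(V)\le1+\frac52\int_V^\infty M(w)w^{-7/2}dw$. Consequently

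$$\int_v^1\eta(V)\frac{dV}V\le2+5\int_v^\infty M(w)w^{-3}\,dw\lesssim1 .$$

Choose $v=v(\epsilon)$ small enough. Then some $V_1\in[v,1]$ satisfies $K_1\eta(V_1)^{1/3}\le1/4$, and in particular $A(V_1)\le v^{-1/2}$.

Starting from $V_1$, (3.18) shows inductively that each halving multiplies $\eta$ by at most $5/(4\sqrt2)<0.9$. The product of the factors in (3.18) is therefore bounded, and $A(\delta)\le CA(V_1)\lesssim1$. The bound on $L$ follows from (3.17). □

Put $\omega_r=t_*-t_r+\delta$.

**LEMMA 3.9 (Pointwise bounds).** *W.h.p. $\sigma_r\lesssim\omega_r$ for all $r\le R$. There is an absolute $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, then also $\omega_r\lesssim\sigma_r+\delta$ for all $r\le R$.*

*Proof. Upper bound.* Let $r$ maximize $\sigma_r/\omega_r$, and write $\sigma,\omega$ for these values. Since $\omega_1\ge\rho$, we may assume $r\ge2$. We may also assume $\sigma>2\omega$, so that round $r$ is long. Note that $\sigma^2\le\omega$, and that $\sigma_{r+1}\le\sigma$ by maximality.

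For a constant $\tau\ge1$ to be chosen, define the finite quantity

$$\Gamma=\sup_{s\ge\tau\sigma^2}\frac{\Lambda([t_r-s,t_{r+1}])}{s(\omega+s)} .$$

For $s\ge\omega$ the ratio is $\lesssim1$, by Lemma 3.8. For $\tau\sigma^2\le s\le\omega$, apply (3.16) to the window $[t_r-s,t_{r+1}]$. Times before $t_r-\omega$ contribute $\lesssim\omega A(\omega)\lesssim\omega$. Therefore

$$\frac{\Lambda([t_r-s,t_{r+1}])}s\lesssim\omega+\int_s^\omega m(t_r-w)\,w^{-3/2}\,dw .$$

For $s\le w\le\omega$, apply (3.9) to $[t_r-w,t_r]$. Maximality gives $\bar\sigma\le(1+K)\sigma$, so

$$\int_{t_r-w}^{t_r}m\,dt\lesssim(\sigma\Gamma\omega+\delta^2)\,w .$$

Summing over dyadic values of $w$, the integral in the previous display is

$$\lesssim(\sigma\Gamma\omega+\delta^2)s^{-1/2}\le\tau^{-1/2}\Gamma\omega+\delta .$$

Thus $\Gamma\lesssim1+\tau^{-1/2}\Gamma$, with a constant independent of $\tau$. A large enough $\tau=\tau(\epsilon)$ gives $\Gamma\lesssim1$. Taking $s=\tau\sigma^2$ and using Lemma 3.3(a), we get $q\sigma^3\lesssim\sigma^2\omega$, as required.

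*Lower bound.* Fix any $r$, and put $s=\max\{\Delta_r,\delta^2\}$ and $w=t_*-t_r$. We must show $w\lesssim\sqrt s$. This is immediate if $w\le s$ or $s>\rho/2$, and the latter case includes $r=1$.

Otherwise apply Lemma 3.5 to

$$Q=[t_r-s,t_r],\qquad Q'=[t_r-s,t_*],\qquad V=w+s\le2w .$$

For small $\epsilon$, (3.13) and $t_*\le C\rho$ give $H'\le-c\rho^{-1/2}$. So $\operatorname{avg}_QH-\operatorname{avg}_{Q'}H\ge c\rho^{-1/2}w$.

Before time $t_r-s$ we have $\kappa_Q\ge\kappa_{Q'}$, because $\nu$ is decreasing. From that time on, $\kappa_{Q'}\le0$. Since $m\ge0$ and $\Lambda(Q')\ge0$, it follows that

$$\big(c\rho^{-1/2}-C\rho^{-3/10}\big)\,w\le\frac{\Lambda(Q)}s+\int_Q|\kappa_Q|\,m\,dt+C\delta\lesssim\sqrt s ,$$

where the last step uses (3.8) and (3.12). The constants on the left are absolute. So the coefficient of $w$ is positive once $\epsilon$ is below an absolute threshold. □

We can now state the main result.

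**THEOREM 3.10 (Square-root law).** *Under Assumption 1 there are constants $c_\epsilon,C_\epsilon>0$ for which the following hold w.h.p.*

(i) *For every fixed $\epsilon\in(0,1/2)$,*

$$R\ge c_\epsilon\frac{\sqrt n}{\log n},\qquad\text{and}\qquad\sum_{j>r}|I_j|\ge c_\epsilon\frac nr\quad\text{for }1\le r\le c_\epsilon\frac{\sqrt n}{\log n}.$$

(ii) *If moreover $\epsilon\le\epsilon_0$, then*

$$R\le C_\epsilon\sqrt n\log n,\qquad\text{and}\qquad c_\epsilon\frac n{r^2}\le|I_r|\le C_\epsilon\frac n{r^2}\quad\text{for }2\le r\le c_\epsilon\frac{\sqrt n}{\log n}.$$

*Proof.* For $r<R$ we have $\omega_r-\omega_{r+1}=\sigma_r^2$, and (3.6) gives $\omega_r\asymp\omega_{r+1}$. Hence

$$\frac1{\omega_{r+1}}-\frac1{\omega_r}\asymp\frac{\sigma_r^2}{\omega_r^2}. \tag{3.19}$$

By Lemma 3.9 the right side is $\lesssim1$. Since $\omega_1\ge\rho$, we get $\omega_r\gtrsim1/r$ for $r\le R$. Now $\omega_R=\delta$ gives $R\gtrsim1/\delta$. Also $\sum_{j>r}|I_j|\ge n(\omega_r-\delta)/4$ by (3.1). This proves (i).

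Let $\epsilon\le\epsilon_0$. By Lemma 3.9 there is $K_2=K_2(\epsilon)$ such that $\sigma_r\asymp\omega_r$ as long as $\omega_r\ge K_2\delta$. During this phase, (3.19) gives $\omega_r\asymp1/r$, and so $|I_{r+1}|\asymp n\sigma_r^2\asymp n/r^2$. The phase lasts $\asymp1/\delta$ rounds.

After it, at most $K_2n\delta=K_2\sqrt n\log n$ further variables are fixed, and every round fixes at least one. This proves (ii). □

## 4. Application to Nonnegative Least Squares

Consider

$$\min_{x\ge0}\ \tfrac12\|S^{-1/2}x-S^{1/2}\mathbf 1\|_2^2, \tag{4.1}$$

which is well defined w.h.p. Its gradient at $0$ is $-\mathbf 1$ and its inverse Hessian is $S$. So Theorem 3.10 describes the fixing rule at the starting point $x=0$, with exact curvature information. The exact constrained quasi-Newton step from $0$ is the solution $x^*$ itself.

Index sets are meant as a cheap substitute for computing that step. On (4.1), the standard dual projected-gradient iteration finds its active set in far fewer rounds.

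**PROPOSITION 4.1 (Exact active set).** *Under Assumption 1, let $p^0=\mathbf 1$ and*

$$z^j=p^j-Sp^j-\mathbf 1,\qquad p^{j+1}=\mathbf 1+(z^j)^+ .$$

*There is a constant $C_\epsilon$ such that w.h.p., for all $j\ge C_\epsilon\log n$, the feasible vector $(z^j)^-$ has the same support as $x^*$ and lies within $n^{-3}$ of it.*

*Proof.* The iteration is $p\mapsto\max\{\mathbf 1,-\epsilon Wp\}$. W.h.p. it is a contraction with factor at most $\beta=\epsilon+\frac12<1$. Let $p$ be its fixed point and $z=p-Sp-\mathbf 1$. Then $p-\mathbf 1=z^+$ and $Sp=z^-$. These are the optimality conditions of (4.1), so $x^*=z^-$. Moreover $\|z^j-z\|\lesssim\beta^j\sqrt n$. It suffices to show $\min_i|z_i|\gtrsim n^{-2}$.

Fix $i$, and let $p'$ be the fixed point when coordinate $i$ is held at $1$. Contraction gives $\|p-p'\|\le z_i^+/(1-\beta)$, and hence $|(Sp')_i|\lesssim|z_i|$.

The vector $p'$ is defined whenever the submatrix of $\epsilon W$ omitting index $i$ has norm below one. Neither this condition nor $p'$ involves $W_{ii}$. Thus $(Sp')_i$ equals $\epsilon W_{ii}$ plus an independent quantity, and it lies in $[-n^{-2},n^{-2}]$ with probability $\lesssim n^{-3/2}$. A union bound over $i$ completes the proof. □

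The comparison counts sequential products with $S$. This is the natural cost when $S$ is available only as an operator, or when each product runs in parallel. If $S$ is stored explicitly, a round of fixing needs only the columns just removed.

## 5. Discussion and Future Work

Repeating the second index set of PQN always ends in a feasible descent direction at a nonstationary point. In our Gaussian model it takes at least order $\sqrt n/\log n$ rounds to do so, and for small $\epsilon$ the exponent $1/2$ is exact. This favors stopping early and projecting, as PQN does. Clipping the outward components of $d^2$ can only improve its slope, by the sign argument in Lemma 2.2. An analysis of the method must, however, allow for that clipping.

Our results are asymptotic, and the constants deteriorate quickly as $\epsilon\to0$: already $|I_2|\sim n\Phi(-1/\epsilon)$. Three questions remain open.

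1. Does the upper bound hold for all $\epsilon<1/2$? Smallness enters only in the second half of Lemma 3.9.
2. What is the exact order of $R$? Our two bounds differ by a factor of $\log^2n$.
3. Does the same law hold for gradients with components of unequal size, and for matrices produced by BFGS updates?
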